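# Blind quantum tomography with additive measurement complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind tomography one reconstructs a rank-$r$ state of dimension $d$ together with an $s$-sparse vector of $n$ calibration parameters. The efficient algorithm of Roth, Wilkens, Hangleiter and Eisert uses $O(srd+s\ln(en/s))$ Gaussian measurements, although there are only $O(rd+s)$ unknowns. We give a polynomial-time algorithm that recovers any fixed state and calibration from
$$O\Big(rd+s\ln\tfrac{en}{s}+d\min\big\{s\sqrt{\ln(en/s)},\sqrt n\big\}\Big)$$
such measurements, with no assumption on the spectrum of the state or the sizes of the parameters. A lower bound for low-degree polynomial tests matches the last term up to logarithms. The algorithm also has a guarantee for all signals at once. Up to constants this guarantee is never worse than the earlier one, and in wide parameter ranges it is polynomially better. When the intended measurement dominates its corrections, it requires only $O(rd+s\ln(en/s))$ measurements. Finally, we prove a recovery guarantee for random signed Pauli observables.

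## 1 Introduction

State tomography relies on a calibrated measurement device, and calibration relies on known states. Self-calibrating schemes estimate both from one data set [1]. Roth, Wilkens, Hangleiter and Eisert [2] showed that this can be done efficiently and provably when the state has low rank and few of the possible calibration errors occur. Their data take the form
$$y=\mathcal A(\xi\otimes\rho),$$
where $\mathcal A$ is a known linear map, $\xi\in\mathbb R^n$ is $s$-sparse and $\rho$ is a state of rank at most $r$.

Projecting onto such products is NP-hard [2]. The algorithm of Ref. [2] therefore solves a de-mixing problem, in which every active calibration parameter has its own state. For Gaussian observables it converges linearly once the number of measurements satisfies
$$m\gtrsim srd+s\ln(en/s).\tag{1}$$
The term $srd$ is necessary for de-mixing. For blind tomography itself, the authors expect the optimal count to be $O(rd+s\ln n)$, and they accept the extra factor $s$ in exchange for efficiency. In this work we show how much of that factor can be removed.

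### 1.1 Provable blind tomography without de-mixing

Our algorithm keeps the product structure and thresholds the two factors separately. It converges from any starting matrix that has constant overlap with the state. The main task is to find such a *seed* with few measurements. Positivity of $\rho$ helps in two ways: the traces of the blocks $\xi_i\rho$ reveal $\xi$, and $\rho$ can be obtained from $\rho^2$ with no dependence on its condition number.

The table lists the results up to logarithmic factors, with $s_*=\min\{s,\sqrt n\}$.

| Result | Observables | Signals covered by one draw | Measurements |
|---|---|---|---|
| Ref. [2] | Gaussian | all | $srd$ |
| Theorem 5 | Gaussian | any fixed signal | $(r+s_*)d+s$ |
| Theorem 6, for $n\le d^2$ | Gaussian | all | $d\min\{rs_*,\ s_*+\sqrt{rd}\}$ |
| Theorem 6 | Gaussian | all with a dominant entry of $\xi$ | $rd+s$ |
| Theorem 7 | signed Pauli | any fixed signal | $rs_*d+s$ |

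Theorem 2 shows that, below about $s_*d$ Gaussian measurements, low-degree polynomials cannot even detect the signal. Together with the parameter count $rd+s$, this accounts for every term in Theorem 5.

### 1.2 Related work

The closest work is Ref. [2], which builds on low-rank de-mixing [3]. The account in Ref. [4] uses the same relaxation, and Ref. [5] demonstrates blind calibration experimentally. We know of no earlier improvement of (1) for general calibration vectors that exploits both sparsity and low rank. Guarantees for Pauli measurements are known for calibrated devices [6, 7]. Their extension to blind tomography is proposed in the outlook of Ref. [2].

Our local iteration is related to sparse power factorization [8, 9], where it was observed that a few large entries make initialization easier. Applied directly, that method treats $\rho$ as a vector of length $d^2$ and does not use its rank.

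If one ignores sparsity instead, the problem becomes tensor regression [10, 11]. The initialization guarantees there concern a fixed signal and depend on its smallest singular value. For a fixed pure state and dense $\xi$, the scale $d\sqrt n$ is the familiar tensor threshold [11, 12], and we do not claim that special case as new.

Our seeds adapt tensor unfolding [12], partial traces [13, 14] and covariance thresholding [15]. The Pauli analysis uses fresh batches, as in the golfing scheme [16], and the median trick [17]. The lower bound uses the low-degree method [18], with a Hermite calculation like that of Ref. [11].

Section 2 states the problem. Section 3 presents the lower bound and the algorithm, and Section 4 the recovery guarantees. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Formal problem definition

Let $H_d$ be the real space of Hermitian $d\times d$ matrices, with $\langle M,M'\rangle=\operatorname{Tr}(MM')$. A signal is a tuple $Z=(Z_1,\dots,Z_n)\in\mathbb R^n\otimes H_d$. Its contractions with $v\in H_d$ and $u\in\mathbb R^n$ are
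$$Zv=(\langle Z_i,v\rangle)_{i=1}^n,\qquad Z^Tu=\sum_iu_iZ_i.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_1$ for the trace norm. We put $\mathsf N(x)=x/\|x\|$. A matrix $M$ has positive and negative parts $M_\pm\ge0$ and traceless part $M^\circ$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Observables $A^{(j)}_i\in H_d$ define the measurement map
$$\mathcal A(Z)_j=\frac1{\sqrt m}\sum_{i=1}^n\langle A_i^{(j)},Z_i\rangle,\qquad j=1,\dots,m.$$
We consider two ensembles. In both, the $A_i^{(j)}$ are independent.

* **GUE.** Each $A_i^{(j)}$ is a standard Gaussian vector in $H_d$, as in Ref. [2].
* **Signed Pauli.** Here $d$ is a power of two and $A_i^{(j)}=\pm\sqrt d\,W$, with a uniform sign and an independent uniform Pauli string $W$.

Let $\Omega_{s,r}$ be the set of products $\xi\otimes\rho$, where $\xi\ne0$ is $s$-sparse and $\rho$ is a state of rank at most $r$.

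**Problem 1 (Blind tomography).** Given $s$, $r$, $\mathcal A$ and $y=\mathcal A(X)$ with $X\in\Omega_{s,r}$, find $X$.

The factors follow from $\xi_i=\operatorname{Tr}X_i$. Our bounds adapt to three features of the signal:

* $h(\xi)$, the least number of entries that carry at least half of $\|\xi\|^2$;
* $k(\rho)$, the same quantity for the vector of eigenvalues of $\rho$;
* $p=\operatorname{Tr}\rho^2$, the purity.

The ordered eigenvalues obey $\sum_{j>k}\lambda_j^2\le\lambda_{k+1}\le1/(k+1)$. Hence
$$h(\xi)\le s,\qquad k(\rho)\le\min\{r,2/p\}.\tag2$$
For a failure probability $\tau\in(0,1)$ we set
$$\ell=\ln(e/\tau),\qquad K=rd+s\ln(en/s)+\ell.$$

## 3 Algorithm

### 3.1 A barrier for low-degree methods

We first ask whether $O(K)$ measurements could always suffice for an efficient algorithm. Fix a state $\rho_0$ of purity $p$, and fix $s$ disjoint groups of $\lfloor n/s\rfloor$ indices. Let $\xi$ have one uniformly placed entry $\pm(sp)^{-1/2}$ in each group, with independent positions and uniform signs. Let $\rho$ be a Haar-random conjugate of $\rho_0$. Then $\|\xi\otimes\rho\|=1$.

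Let $\mathbb P$ be the law of $(\mathcal A,y)$ for GUE observables and $y=\mathcal A(\xi\otimes\rho)$. Let $\mathbb Q$ be the law with the same marginals under which $\mathcal A$ and $y$ are independent.

**Theorem 2 (Hardness for low-degree tests).** Let $D\ge2$ and $\varepsilon\in(0,1)$, and suppose that
$$d\le m\le c\,\varepsilon\,p\,d\,\min\{s/D,\sqrt{n/D}\}.$$
Then every real polynomial $f$ of degree at most $D$ in $(\mathcal A,y)$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\varepsilon\sqrt{\operatorname{Var}_{\mathbb Q}f}$.

The proof is in Appendix A. There we also show that, for $m\ge CK$, any recovery algorithm distinguishes $\mathbb P$ from $\mathbb Q$. Pure states and polylogarithmic $D$ give the barrier $s_*d$, up to logarithms. This is evidence of computational hardness and not a proof of it, since low-degree predictions can fail [19].

### 3.2 Seeds

Let $P_j$ keep the $j$ entries of a vector that are largest in modulus. On a Hermitian matrix, let it keep the $j$ eigenvalues that are largest in modulus. An index $j$ exceeding the dimension is read as the dimension. From the data we compute $T=\mathcal A^\dagger y$ and
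$$z_i=\frac{\operatorname{Tr}T_i}{\sqrt d},\qquad M=\sum_iT_i^2-\frac{nd}m\|y\|^2\,\mathrm{Id},\qquad \Gamma_{ij}=\langle T_i,T_j\rangle-\frac{d^2}m\|y\|^2\delta_{ij}.$$
Let $\Gamma^{[h]}$ keep the $h^2$ entries of $\Gamma$ that are largest in modulus. A guess $w$ for the calibration is turned into a guess for the state by
$$\sigma(w)=P_r(T^TP_{100s}w).$$
The seeds are the normalizations of the non-zero matrices in the following list, where $i\le n$, $h\le s$ and $k\le r$.

* **(S1)** $P_k(T_i)$.
* **(S2)** $\sqrt{(P_rM)_+}$.
* **(S3)** $\sigma(w)$, for $w$ in an orthonormal eigenbasis of $\Gamma$ or of the symmetric part of $\Gamma^{[h]}$.
* **(S4)** $\sigma(P_hz)$.
* **(S5)** $P_k(\sum_iz_iT_i^\circ)$.

### 3.3 Factor thresholding

**Algorithm 1.** For each seed $v_0$, set $u_0=\mathsf N(P_s(Tv_0))$ and $X^0=0$, and iterate
$$Y=X^l+\mathcal A^\dagger(y-\mathcal AX^l),\qquad a=P_s(Yv_l),\qquad b=P_r(Y^Tu_l),$$
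$$X^{l+1}=\frac{a\otimes b}{\langle u_l,a\rangle},\qquad u_{l+1}=\mathsf N(a),\qquad v_{l+1}=\mathsf N(b).$$
Discard any run that divides by zero. After $l$ steps, output the iterate $\hat X^l$ that has the smallest residual $\|y-\mathcal AX^l\|$ among the runs.

There are $O(n(r+s))$ seeds, each computable in polynomial time. A step costs $O(mnd^2)$ arithmetic operations and one eigendecomposition. The algorithm does not need to know $h(\xi)$, $k(\rho)$ or $p$. We say that it *recovers* $X$ if
$$\|\hat X^l-X\|\le2^{1-l}\|X\|\quad\text{for all }l\ge0.$$

## 4 Recovery guarantees

Let $U_j$ be the set of $j$-sparse unit vectors, and $V_j$ the set of unit-norm Hermitian matrices of rank at most $j$. We need a restricted isometry property (RIP) only for products.

**Definition 3 (Product RIP).** Let $\delta$ be the supremum of $|\langle u'\otimes v',(\mathcal A^\dagger\mathcal A-\mathrm{Id})(u\otimes v)\rangle|$ over $u,u'\in U_{100s}$ and $v,v'\in V_{2r}$.

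**Theorem 4 (Convergence).** Let $X=\xi\otimes\rho\in\Omega_{s,r}$. If $\delta\le1/200$ and some seed satisfies $|\langle v_0,\mathsf N(\rho)\rangle|\ge1/2$, then Algorithm 1 recovers $X$.

The proof is in Appendix B. For GUE observables, the condition on $\delta$ costs only $O(K)$ measurements. Adding the cost of a seed gives our main result.

**Theorem 5 (Additive measurement complexity).** Fix $X=\xi\otimes\rho\in\Omega_{s,r}$, and let $h=h(\xi)$ and $k=k(\rho)$. For GUE observables, Algorithm 1 recovers $X$ with probability at least $1-\tau$ if
$$m\ge C\Big[K+\ell d\min\big\{hk,\ hp\ln(en/h),\ \sqrt n\big\}\Big].\tag3$$
In particular, for each $X\in\Omega_{s,r}$ it suffices that
$$m\ge C\Big[K+\ell d\min\big\{s\sqrt{\ln(en/s)},\ \sqrt n\big\}\Big].\tag4$$

At constant $\tau$, the count $O(rd+s\ln(en/s))$ is thus reached in polynomial time whenever the minimum in (4) is $O(r)$. For $s\le\sqrt n$, the dependence on the purity in (3) also matches Theorem 2.

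Theorem 5 assumes that the signal does not depend on the draw of the observables. The next result has the same quantifiers as the guarantee of Ref. [2].

**Theorem 6 (Uniform recovery).** Fix $h\le s$ and $k\le r$, and put $q=\min\{h^2\ln(en/h),n\}$. For GUE observables, suppose that
$$m\ge C\Big[K+\min\big\{hkd,\ \sqrt{nrdK},\ q+d\sqrt{K+q}\big\}\Big].\tag5$$
Then, with probability at least $1-\tau$, Algorithm 1 recovers every $\xi\otimes\rho\in\Omega_{s,r}$ with $h(\xi)\le h$ and $k(\rho)\le k$. The choice $h=s$, $k=r$ covers all of $\Omega_{s,r}$.

Both theorems are proved in Appendix C. With $h=s$ and $k=r$, the first entry of the minimum gives (1). Three examples show the gain.

* If $\xi_1=1$ describes the intended measurement and $\sum_{i>1}\xi_i^2\le1$, then $h=1$. All such signals are recovered from $O(K)$ measurements.
* For $r=1$ and $s=n=d$, the bound (1) is of order $d^2$. Theorem 6 gives $O(d^{3/2})$, which is the barrier of Theorem 2.
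* For $r=s=\sqrt d$ and $n=d$, the bound (1) is again of order $d^2$. Theorem 6 gives $O(d^{7/4})$. Theorem 5 gives $O(d^{3/2})$, the order of the number of unknowns.

To obtain the table entry for $n\le d^2$, ignore logarithms. Since $s\le s_*^2\le ds_*$, the third entry of (5) is at most of order $d(s_*+\sqrt{rd})$. If $s\le rd$, the first two entries give $rds_*$. If $s>rd$, then $s_*>\sqrt{rd}$ and the third entry is already of order $ds_*$.

Our last result, proved in Appendix D, concerns Pauli observables.

**Theorem 7 (Pauli measurements).** Fix $X=\xi\otimes\rho\in\Omega_{s,r}$, a known bound $h\ge h(\xi)$ and an integer $N\ge1$. For signed Pauli observables, a polynomial-time variant of Algorithm 1 returns $\hat X$ with $\|\hat X-X\|\le2^{-N}\|X\|$ with probability at least $1-\tau$, provided that
$$m\ge C\ln\frac{enN}\tau\,\Big[sN+rd\ln^2(2d)\big(N+\min\{h,\sqrt n\}\big)\Big].$$

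One may always take $h=s$. For $h=1$ and fixed accuracy, the bound is within logarithms of the number of unknowns.

## 5 Summary and outlook

For a fixed signal and Gaussian observables, the costs of sparsity and rank add. The resulting count $(r+s_*)d+s$ agrees, up to logarithms, with the parameter count and the low-degree barrier.

Several questions remain. For $n\le d^2$, our uniform bound reaches this count when $r=O(1)$ or $s_*^2\ge rd$. We do not know whether it can be reached uniformly in between. We have treated noiseless data, as do the formal guarantees of Ref. [2]. The Pauli theorem uses independent signed observables and fresh measurements at each step. It does not cover the correlated coherent errors studied numerically in Ref. [2].

## A Hardness for low-degree tests

*Proof of Theorem 2.* Write $X=u\otimes v$ with $u=\mathsf N(\xi)$ and $v=\rho/\sqrt p$. Let $X'=u'\otimes v'$ be an independent copy.

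Under $\mathbb Q$, the coordinates of the observables and of $\sqrt m\,y$ are independent standard Gaussians. Products of normalized Hermite polynomials $H_j$ therefore form an orthonormal basis. By Cauchy–Schwarz it suffices to show $\Delta\le\varepsilon^2$, where $\Delta$ is the sum of $(\mathbb E_{\mathbb P}H)^2$ over the non-constant basis elements $H$ of degree at most $D$.

For a standard Gaussian vector $g$ and a unit vector $X$, the Hermite generating function gives
$$\mathbb E\,H_\alpha(g)H_j(\langle g,X\rangle)=\mathbf 1_{|\alpha|=j}\sqrt{j!/\alpha!}\;X^\alpha .$$
Multiply this by the same expression for $X'$ and sum over $\alpha$. The result is $\langle X,X'\rangle^j$, and the contributing terms have degree $2j$. Summing over $j_1+\dots+j_m=t$ for the $m$ measurements yields
$$\Delta=\sum_{1\le t\le D/2}\binom{m+t-1}t\,\mathbb E\langle u,u'\rangle^t\;\mathbb E\langle v,v'\rangle^t .$$

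The variable $s\langle u,u'\rangle$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$, each of variance at most $2s/n$. Its odd moments vanish. For even $t$, integrating Bernstein's inequality gives
$$\mathbb E\langle u,u'\rangle^t\le\big[C(\sqrt{t/n}+t/s)\big]^t.$$

Next, $p\langle v,v'\rangle=\sum_{a,b}\lambda_a\lambda_b|\langle\psi_a,\psi_b'\rangle|^2$ is a convex combination of squared overlaps, each between two independent Haar vectors. Each squared overlap has $t$-th moment $\binom{d+t-1}t^{-1}$. By Jensen's inequality,
$$\mathbb E\langle v,v'\rangle^t\le p^{-t}\binom{d+t-1}t^{-1}.$$
For $m\ge d$, the ratio of the two binomial coefficients is at most $(m/d)^t$. Hence, for small $c$,
$$\Delta\le\sum_{t\ge2\text{ even}}\Big[\frac{Cm}{pd}\Big(\sqrt{\frac Dn}+\frac Ds\Big)\Big]^t\le\sum_{t\ge2\text{ even}}(\varepsilon/2)^t\le\varepsilon^2.\qquad\square$$

To see that recovery gives a test, let $m\ge CK$. Under $\mathbb Q$, the signal $\sqrt m\,\mathcal A^\dagger\mathsf N(y)$ is standard Gaussian. By Lemma 10 and (7) below, with probability at least $1-\tau$ every $Z=u\otimes v$ with $u\in U_s$ and $v\in V_r$ satisfies
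$$|\langle\mathsf N(y),\mathcal AZ\rangle|\le0.1,\qquad\|\mathcal AZ\|\ge0.9.$$
So no multiple of such a product has residual below $\|y\|/2$. Under $\mathbb P$, a successful recovery algorithm finds one.

## B Convergence proof

Our algorithms commute with positive rescaling of the data. From now on we assume that
$$X=u\otimes v,\qquad u=\mathsf N(\xi),\qquad v=\rho/\sqrt p .$$
A unit vector $u'$ is *good* if $|\langle u',u\rangle|\ge1/2$. A unit matrix $v'$ is *good* if $|\langle v',v\rangle|\ge1/2$.

**Lemma 8 (Thresholding).** Let $\mathcal C_j$ denote $U_j$ for vectors and $V_j$ for matrices. Put $\|e\|_{[j]}=\max_{w\in\mathcal C_j}\langle w,e\rangle$.

(a) If $P_jx=x$, then $\|P_j(x+e)-x\|\le2\|e\|_{[2j]}$.

(b) For any $x$, we have $\langle\mathsf N(P_j(x+e)),x\rangle\ge\|P_jx\|-2\|e\|_{[j]}$ whenever the right side is positive.

(c) If $x\neq0$ and $\|x'-x\|\le\|x\|/2$, then $\langle\mathsf N(x'),\mathsf N(x)\rangle\ge1/2$.

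*Proof.* (a) Let $\hat x=P_j(x+e)$. As a best approximation it satisfies $\|\hat x-x-e\|^2\le\|e\|^2$. Thus $\|\hat x-x\|^2\le2\langle\hat x-x,e\rangle$, and $\hat x-x$ is a multiple of an element of $\mathcal C_{2j}$.

(b) The element $\mathsf N(P_j(x+e))$ maximizes $\langle w,x+e\rangle$ over $\mathcal C_j$. Compare it with $w=\mathsf N(P_jx)$.

(c) The angle between $x$ and $x'$ is at most $\pi/6$. $\square$

For matrices we will often use $\|e\|_{[j]}\le\sqrt j\,\|e\|_\infty$.

**Lemma 9 (One step).** Let $u'$ and $v'$ be good. Suppose that $\|a-Xv'\|\le\eta$ and $\|b-X^Tu'\|\le\eta$, with $\eta\le1/64$. Then $\langle u',a\rangle\ne0$,
$$\Big\|\frac{a\otimes b}{\langle u',a\rangle}-X\Big\|\le32\eta,$$
and $\mathsf N(a)$ and $\mathsf N(b)$ are good.

*Proof.* Put $\alpha=\langle u,u'\rangle$ and $\beta=\langle v,v'\rangle$. Then $a=\beta u+e$ and $b=\alpha v+f$ with $\|e\|,\|f\|\le\eta$. We have $|\langle u',a\rangle|\ge1/4-\eta\ge1/8$ and
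$$a\otimes b-\langle u',a\rangle X=\beta\,u\otimes f+\alpha\,e\otimes v+e\otimes f-\langle u',e\rangle X.$$
The right side has norm at most $4\eta$, which proves the bound. Since $32\eta\le1/2$, Lemma 8(c) gives $|\langle\mathsf N(a),u\rangle\langle\mathsf N(b),v\rangle|\ge1/2$. $\square$

*Proof of Theorem 4.* In any run, $Z=X^l-X$ is a difference of two products. Its singular value decomposition as an $n\times d^2$ matrix has at most two terms, with factors in $U_{2s}$ and $V_{2r}$. The singular values sum to at most $\sqrt2\|Z\|$. Hence, for $u'\in U_{2s}$ and $v'\in V_{2r}$,
$$|\langle u'\otimes v',(\mathcal A^\dagger\mathcal A-\mathrm{Id})Z\rangle|\le\sqrt2\,\delta\|Z\|,\qquad\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le2\delta\|Z\|^2.\tag6$$

Consider the run with a good seed $v_0$. Lemma 8(a) gives $\|P_s(Tv_0)-\langle v,v_0\rangle u\|\le2\delta$, so $u_0$ is good.

At step $l$ we have $Y-X=(\mathrm{Id}-\mathcal A^\dagger\mathcal A)(X^l-X)$. By (6) and Lemma 8(a), the errors of $a$ and $b$ are at most
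$$\eta=2\sqrt2\,\delta\|X^l-X\|\le\|X^l-X\|/64.$$
By induction with Lemma 9, this run is never discarded and $\|X^l-X\|\le2^{-l}$.

The output has no larger residual than this run. By the second part of (6), its error is at most $\sqrt{(1+2\delta)/(1-2\delta)}\;2^{-l}\le2^{1-l}$. $\square$

## C Guarantees for Hermitian random matrices

Each argument below involves a bounded number of events. We choose the constants so that their failure probabilities sum to at most $\tau$. For the standard Gaussian, Bernstein and Hanson–Wright inequalities, see Ref. [20].

### C.1 Nets and concentration

We need two more sets. Let $W_j$ consist of the Hermitian matrices of rank at most $j$ and operator norm at most one. Let $B_{h,k}$ consist of the unit signals with at most $h$ non-zero blocks, each of rank at most $k$.

**Lemma 10 (Nets).** The sets $U_j\subset\mathbb R^{n'}$, $V_j$, $W_j$ and $B_{h,k}$ have finite subsets, called nets, whose log-cardinalities are at most
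$$Cj\ln(en'/j),\qquad Cjd,\qquad Cjd,\qquad C\big(hkd+h\ln(en/h)\big),$$
respectively, with the following property. Let $F$ be multilinear in at most six arguments, each ranging over one of these sets. Then $\sup|F|$ is at most twice the maximum of $|F|$ over the nets.

*Proof.* Take $1/48$-nets, in operator norm for $W_j$ and in Euclidean norm otherwise. The cardinalities follow from the volume bound $(3/\epsilon)^{\dim}$ for covering a unit ball. For $U_j$, apply it on each support. For $V_j$ and $W_j$, apply it to the factors of $Q\Lambda Q^\dagger$, where $Q$ is a $d\times j$ isometry, as in Ref. [21, Lemma 3.1]. For $B_{h,k}$, choose the support, and cover the vector of block norms and the direction of each block.

The difference between a point and its nearest net point splits into at most four pieces, by dividing supports and spectral decompositions in two. Each piece is an element of the set times a scalar of modulus at most $1/48$. Replacing the arguments one at a time gives $\sup|F|\le\max_{\rm nets}|F|+\frac{6\cdot4}{48}\sup|F|$. $\square$

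For fixed unit signals $Z,Z'$ and $1\le t\le m$, Bernstein's inequality gives
$$|\langle Z',(\mathcal A^\dagger\mathcal A-\mathrm{Id})Z\rangle|\le C\sqrt{t/m}\tag7$$
with probability at least $1-2e^{-t}$. Lemma 10 and a union bound show that $\delta\le1/200$ when $m\ge CK$. We work on this event. By Theorem 4, it remains to find a good seed.

We will use the following fact twice:
$$|\langle\mathsf N(w),u\rangle|\ge0.4\quad\Longrightarrow\quad\mathsf N(\sigma(w))\text{ is good}.\tag8$$
To prove it, let $\|w\|=1$ and $w'=P_{100s}w$. The discarded entries have modulus at most $(100s)^{-1/2}$, and $\sum_i|u_i|\le\sqrt s$. Thus $|\langle w',u\rangle|\ge0.3$. Lemma 8(a) gives $\|\sigma(w)-\langle w',u\rangle v\|\le2\delta$, and Lemma 8(c) applies.

Now fix a unit signal $Z$, and let $\Pi$ project onto $Z^\perp$. Since $\mathcal AZ$ and $\mathcal A\Pi$ are independent, we can write
$$\mathcal A^\dagger\mathcal AZ=\theta Z+\sqrt{\theta/m}\;\Pi g,\qquad\theta=\|\mathcal AZ\|^2,\tag9$$
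where $g$ is a standard Gaussian signal independent of $\theta$.

**Lemma 11 (Quadratic statistics).** For a self-adjoint operator $L$ on signals, define
$$Q_L(Z,Z')=\langle\mathcal A^\dagger\mathcal AZ,L\mathcal A^\dagger\mathcal AZ'\rangle-\frac{\operatorname{Tr}L}m\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,LZ'\rangle.$$
For fixed unit $Z,Z'$ and $1\le t\le m$, with probability at least $1-12e^{-t}$,
$$|Q_L(Z,Z')|\le C\big(\|L\|_\infty\sqrt{t/m}+\|L\|\sqrt t/m\big).$$

*Proof.* By polarization it suffices to treat $Z'=Z$ with failure probability $6e^{-t}$. By (9),
$$Q_L(Z,Z)=(\theta^2-1)\langle Z,LZ\rangle+\frac{2\theta^{3/2}}{\sqrt m}\langle\Pi LZ,g\rangle+\frac\theta m\big(\langle g,\Pi L\Pi g\rangle-\operatorname{Tr}L\big).$$
Each of the following bounds fails with probability at most $2e^{-t}$:
$$|\theta-1|\le C\sqrt{t/m},\qquad|\langle\Pi LZ,g\rangle|\le C\|L\|_\infty\sqrt t,$$
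$$|\langle g,\Pi L\Pi g\rangle-\operatorname{Tr}\Pi L\Pi|\le C(\|L\|\sqrt t+\|L\|_\infty t).$$
Finally, use $|\operatorname{Tr}L-\operatorname{Tr}\Pi L\Pi|\le\|L\|_\infty$ and $t\le m$. $\square$

### C.2 Proof of Theorem 6

We treat the three entries of the minimum in (5) in turn. Every event below holds for all signals simultaneously.

**Case 1: $m\ge C(K+hkd)$.** Note that $h\ln(en/h)\le K$. By (7) and Lemma 10,
$$|\langle Z',T-X\rangle|\le1/20\quad\text{for all }Z'\in B_{h,k}\text{ and all }X.$$
Choose a set $S$ of $h$ indices with $\|u_S\|^2\ge1/2$, and put $e_i=\|T_i-u_iv\|_{[k]}$. Maximizing over $Z'$ supported on $S$ gives $\sum_{i\in S}e_i^2\le1/400$. So some $i\in S$ with $u_i\ne0$ has $e_i\le\sqrt2|u_i|/20$.

Since $\|P_kv\|\ge1/\sqrt2$, Lemma 8(b) gives
$$|\langle\mathsf N(P_kT_i),v\rangle|\ge1/\sqrt2-\sqrt2/10>1/2.$$
Thus a seed in (S1) is good.

**Case 2: $m\ge C(K+\sqrt{nrdK})$.** For $W\in W_{2r}$, let $L_W$ act on each block by $Z_i\mapsto(WZ_i+Z_iW)/2$. If $W$ has eigenvalues $\omega_a$, this map on one block has eigenvalues $(\omega_a+\omega_b)/2$, for $1\le a,b\le d$. Therefore
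$$\operatorname{Tr}L_W=nd\operatorname{Tr}W,\qquad\|L_W\|_\infty\le1,\qquad\|L_W\|^2\le2nrd.$$
It follows that $Q_{L_W}(X,X)=\langle W,M-v^2\rangle$.

The form $Q_{L_W}(u\otimes v,u'\otimes v')$ is multilinear in five arguments. Apply Lemmas 10 and 11, with $t$ a constant multiple of $K$. For all $X$ we get
$$\|M-v^2\|_{(2r)}\le1/16,$$
where $\|\cdot\|_{(2r)}$ is the sum of the $2r$ largest singular values.

Put $R=P_rM$. By Mirsky's theorem, $R$ is a best rank-$r$ approximation of $M$ in every unitarily invariant norm. As $R-v^2$ has rank at most $2r$,
$$\|R-v^2\|_1\le\|R-M\|_{(2r)}+\|M-v^2\|_{(2r)}\le1/8.$$
Testing $v^2-R$ against the projector onto the negative eigenspace of $R$ gives $\operatorname{Tr}R_-\le1/8$. Hence $\|R_+-v^2\|_1\le1/4$.

The Powers–Størmer inequality [22] states that $\|\sqrt A-\sqrt B\|^2\le\|A-B\|_1$ for $A,B\ge0$. Since $v\ge0$, it gives $\|\sqrt{R_+}-v\|\le1/2$. So (S2) is good.

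**Case 3: $m\ge C(K+q+d\sqrt{K+q})$.** For a real $n\times n$ matrix $W$ with $\|W\|=1$, let $L_W=\frac12(W+W^T)\otimes\mathrm{Id}$. Then
$$\|L_W\|_\infty\le1,\qquad\|L_W\|\le d,\qquad Q_{L_W}(X,X)=\langle W,\Gamma-uu^T\rangle.$$
We apply Lemmas 10 and 11 with $t$ a constant multiple of $K+q$.

If $q=n$, let $W=ww'^T$ with $w,w'\in U_n$. We obtain $\|\Gamma-uu^T\|_\infty\le1/20$. A top eigenvector $w$ of $\Gamma$ then has $\langle w,u\rangle^2\ge0.9$.

Otherwise, let $W$ range over $U_{h^2}\subset\mathbb R^{n^2}$. Its net has log-cardinality at most $Cq$, and we obtain $|\langle W,\Gamma-uu^T\rangle|\le1/20$ for all such $W$. The $h^2$ largest entries of $uu^T$ have norm at least $\|u_S\|^2\ge1/2$. Lemma 8(b), applied in $\mathbb R^{n^2}$, gives $\langle\mathsf N(\Gamma^{[h]}),uu^T\rangle\ge0.4$.

Let $(\gamma_j,w_j)$ be the eigenpairs of the symmetric part of $\mathsf N(\Gamma^{[h]})$. Since $\sum_j\gamma_j^2\le1$,
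$$0.4\le\sum_j\gamma_j\langle w_j,u\rangle^2\le\Big(\sum_j\langle w_j,u\rangle^4\Big)^{1/2}\le\max_j|\langle w_j,u\rangle|.$$
In both situations, (8) shows that a seed in (S3) is good. $\square$

### C.3 Proof of Theorem 5

The entry $hk$ in (3) is covered by Theorem 6. For the other two entries, apply (9) to the fixed signal $X$. Up to a positive factor, which does not affect the seeds (S4) and (S5),
$$T=\mu X+g,\qquad\mu=\sqrt{m\theta}-\langle g,X\rangle.$$
As $m\ge C\ell$, we may assume $\mu\ge\sqrt m/2$. Since $\operatorname{Tr}v=p^{-1/2}$,
$$z=\nu u+\zeta,\qquad\nu=\frac\mu{\sqrt{pd}},\qquad\zeta_i=\frac{\operatorname{Tr}g_i}{\sqrt d}.$$
The vector $\zeta$ is standard Gaussian and independent of the traceless parts $g_i^\circ$. We do not use any independence of $\mu$ and $g$.

**Case 1: $m\ge C[K+pd(h\ln(en/h)+\ell)]$.** This covers the second entry in (3). Lemma 10 and Gaussian tails give
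$$\|\zeta\|_{[h]}\le C\sqrt{h\ln(en/h)+\ell}\le\nu/10.$$
By Lemma 8(b), $\langle\mathsf N(P_hz),u\rangle\ge1/\sqrt2-1/5>0.4$. By (8), a seed in (S4) is good.

**Case 2: $m\ge C(K+\ell d\sqrt n)$.** If $pd\le100$, then $m\ge CK$ with a large enough constant puts us in Case 1. So assume $pd>100$. Expand
$$\sum_iz_iT_i^\circ=\Lambda v^\circ+\nu\sum_iu_ig_i^\circ+\sum_i\zeta_ig_i^\circ,\qquad\Lambda=\mu(\nu+\langle\zeta,u\rangle).$$
We have $\nu^2\ge m/(4d)\ge C\ell$. With the required probability, therefore, $\Lambda\ge\mu\nu/2$ and $\|\zeta\|\le C\sqrt{n\ell}$.

Each of $\sum_iu_ig_i^\circ$ and $\sum_i\zeta_ig_i^\circ/\|\zeta\|$ is distributed as the traceless part of a GUE matrix. With the required probability, both have operator norm at most $C\sqrt{d+\ell}$. Also $\|v-v^\circ\|_\infty=1/(d\sqrt p)$. Using $k\le\min\{r,2/p\}$ and $d+\ell\le2d\ell$, we get
$$\sqrt k\,\Big\|\Lambda^{-1}\sum_iz_iT_i^\circ-v\Big\|_\infty\le\frac{\sqrt2}{pd}+C\sqrt{\frac{r(d+\ell)}m}+C\,\frac{\ell d\sqrt n}m\le\frac1{10}.$$
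The last term contains no factor of the rank, because $\sqrt k\le\sqrt{2/p}$ cancels the factor $\sqrt p$ in $1/\nu$. By Lemma 8(b), the seed (S5) with this $k$ has overlap at least $1/\sqrt2-1/5>1/2$ with $v$.

This proves (3). By (2), $\min\{k,p\ln(en/h)\}\le\sqrt{2\ln(en/h)}$. The function $h\sqrt{\ln(en/h)}$ increases on $[1,n]$, so (4) follows. $\square$

## D Guarantee for Pauli measurements

Let $A$ be one signed Pauli observable. Then $\mathbb EA=0$ and $\|A\|_\infty=\sqrt d$. Orthogonality of the Pauli strings gives $\mathbb E\langle A,S\rangle A=S$ for $S\in H_d$.

For a fixed signal $Z$ and a batch of $m_0$ measurements $A^{(j)}=(A^{(j)}_i)_i$, put
$$G=\frac1{m_0}\sum_{j=1}^{m_0}\langle A^{(j)},Z\rangle A^{(j)},\qquad E=G-Z.$$
Then $\mathbb EE=0$. We write $S\bullet S'=(SS'+S'S)/2$.

**Lemma 12 (One batch).** Let $\kappa=Cd\ln^2(2d)/m_0$. For fixed $S_1,\dots,S_n\in H_d$ and $v'\in V_r$,
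$$\mathbb E\Big\|\sum_iE_i\bullet S_i\Big\|_\infty^2\le\kappa\|Z\|^2\sum_i\|S_i\|_\infty^2,\tag{10}$$
$$\mathbb E\langle E_i,v'\rangle^2\le\frac{\|Z\|^2+rd\|Z_i\|^2}{m_0}.\tag{11}$$

*Proof.* Let $D_j\in H_d$ be fixed and let $\epsilon_j$ be independent signs. By Ref. [23],
$$\Pr\Big(\Big\|\sum_j\epsilon_jD_j\Big\|_\infty\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\sum_j\|D_j\|_\infty^2}\Big).$$
Integration gives
$$\Big(\mathbb E\Big\|\sum_j\epsilon_jD_j\Big\|_\infty^4\Big)^{1/2}\le C\ln(2d)\sum_j\|D_j\|_\infty^2.\tag{12}$$

For a single measurement $(A_i)_i$, set $x=\sum_i\langle A_i,Z_i\rangle$ and $D=\sum_iA_i\bullet S_i$. The matrix in (10) is the centred average of $m_0$ independent copies of $xD$. By symmetrization and (12), the left side of (10) is at most
$$\frac{C\ln(2d)}{m_0}\,\mathbb E\,x^2\|D\|_\infty^2.$$
Condition on the Pauli strings and average over their signs. Cauchy–Schwarz, the scalar fourth-moment bound and (12) give
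$$\mathbb E_{\rm signs}\,x^2\|D\|_\infty^2\le\sqrt3\,\Big(\sum_i\langle A_i,Z_i\rangle^2\Big)\cdot Cd\ln(2d)\sum_i\|S_i\|_\infty^2.$$
The bracket has expectation $\|Z\|^2$, which proves (10).

For (11), independence and centring give
$$\mathbb E\,x^2\langle A_i,v'\rangle^2=\sum_{i'\ne i}\|Z_{i'}\|^2+\mathbb E\langle A_i,Z_i\rangle^2\langle A_i,v'\rangle^2.$$
Now use $\langle A_i,v'\rangle^2\le d\|v'\|_1^2\le rd$. $\square$

We raise success probabilities with medians [17]. Suppose that $J$ independent estimates in a normed space are each within $\eta$ of a target with probability at least $0.9$. Their *median* is the estimate that minimizes the radius of a ball, centred at it, containing more than half of the estimates. By Hoeffding's inequality, with probability at least $1-e^{-cJ}$ more than half of the estimates are within $\eta$ of the target. The minimal radius is then at most $2\eta$, so the median is within $3\eta$ of the target.

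*Proof of Theorem 7.* Set $J=\lceil C\ln(enN/\tau)\rceil$. The algorithm takes $O(nN)$ medians, so all of them succeed with probability at least $1-\tau$. Medians of matrices refer to the operator norm. Every stage uses fresh batches, and we condition on the earlier stages.

*Step 1a: a seed when $h\le\sqrt n$.* Take $Z=X$ and $m_0\ge Chrd\ln^2(2d)$. Let $\hat G_i$ be the median of $G_i$ over $J$ batches. By (10), Markov's inequality and Lemma 8(a),
$$\|P_r\hat G_i-u_iv\|\le C\sqrt{r\kappa}\le u_{\max}/10\quad\text{for all }i,$$
where $u_{\max}=\max_i|u_i|\ge(2h)^{-1/2}$. The index $i$ that maximizes $\|P_r\hat G_i\|$ has $|u_i|\ge0.8\,u_{\max}$. So $v_0=\mathsf N(P_r\hat G_i)$ is good.

*Step 1b: a seed when $h>\sqrt n$.* Take $Z=X$ and $m_0\ge C\sqrt n\,rd\ln^2(2d)$. From two independent batches form $M'=\sum_iG_i\bullet G_i'$. Define
$$F=\tfrac12\sum_iu_i(E_i+E_i'),\qquad R=\sum_iE_i\bullet E_i'.$$
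Completing the square gives
$$M'=(v+F)^2+R-F^2.$$
By (10), $\mathbb E\|F\|_\infty^2\le\kappa$. Applying (10) conditionally on $E'$, and then to each $E_i'$, gives $\mathbb E\|R\|_\infty^2\le n\kappa^2$.

Since $(v+F)^2\ge0$, we have $\|M'_+-(v+F)^2\|_\infty\le2\|R-F^2\|_\infty$. Since $v\ge0$, we have $\||v+F|-v\|_\infty\le3\|F\|_\infty$. For $A,B\ge0$ it holds that $\|\sqrt A-\sqrt B\|_\infty\le\|A-B\|_\infty^{1/2}$ [24, Theorem X.1.1]. So, with probability at least $0.9$,
$$\big\|\sqrt{M'_+}-v\big\|_\infty\le3\|F\|_\infty+\big(2\|R\|_\infty+2\|F\|_\infty^2\big)^{1/2}\le C(\kappa\sqrt n)^{1/2}.$$
Take the median of $J$ independent copies of $\sqrt{M'_+}$ and apply $P_r$. By Lemma 8(a), the result is within $C(r\kappa\sqrt n)^{1/2}\le1/2$ of $v$. Its normalization is a good seed $v_0$.

*Step 2: refinement.* Now take $m_0\ge C(s+rd\ln^2(2d))$. At step $l$ let $Z=X-X^l$. The values $\langle A^{(j)},Z\rangle$ can be computed from the data. Over $J$ fresh batches, let $\hat a$ be the coordinatewise median of $Gv_l$, and let $\hat b$ be the median of $G^Tu_l$.

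Sum the coordinate bounds from (11) over any $2s$ indices, and apply (10) with $S_i=(u_l)_i\,\mathrm{Id}$. This gives
$$\|\hat a-Zv_l\|_{[2s]}\le C\sqrt{\frac{2s+rd}{m_0}}\,\|Z\|,\qquad\|\hat b-Z^Tu_l\|_{[2r]}\le C\sqrt{r\kappa}\,\|Z\|.$$
Both bounds are at most $\|Z\|/128$. Set
$$a=P_s(X^lv_l+\hat a),\qquad b=P_r\big((X^l)^Tu_l+\hat b\big).$$
By Lemma 8(a), these are within $\|Z\|/64$ of $Xv_l$ and $X^Tu_l$, respectively.

One preliminary round, with $X^0=0$ and only $a$ computed, gives a good $u_0=\mathsf N(a)$. We then update $X^{l+1},u_{l+1},v_{l+1}$ from $a$ and $b$ as in Algorithm 1. By Lemma 9, the error halves at each of the $N$ steps.

Step 1 uses at most $2J$ batches and Step 2 uses $(N+1)J$. Adding their sizes gives the stated bound on $m$. $\square$
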